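\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathtt{A}}
\newcommand{\bC}{\mathtt{C}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\title{On the Capacity of a Typical Nanopore Channel with a Long Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The abstract nanopore channel reports one of $b$ current levels for each window of $k$ consecutive bases of a DNA strand. Hulett, Chandak and Wootters asked what capacity a typical mapping from windows to levels has, and how bad the worst mapping is. We answer both questions as $k\to\infty$. For fixed $b\ge2$, with high probability a uniformly random mapping has \emph{exactly} the largest possible capacity if $b\le3$ or $b\ge17$, and misses it by a positive but exponentially small amount if $4\le b\le16$. For $b\le 3$, with high probability every sequence of levels is a readout, so any code can be written through the pore using $k-1$ extra bases. For mappings with i.i.d.\ levels from a fixed finite set, we also find the limiting information capacity under memoryless substitution and synchronization errors. The formula is single-letter for substitutions and multi-letter in general. In contrast, the worst balanced mapping has capacity $(\log b)/k+o(1)$ uniformly in $b$, and $\Theta((\log k)/k)$ for fixed $b$.
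\end{abstract}

\section{Introduction}
In \emph{DNA storage}, information is written into synthetic strands and recovered by a sequencer. A \emph{nanopore sequencer} does not observe bases one at a time. It measures a current that depends on all $k$ bases inside the pore. Successive measurements therefore interfere with one another, and different $k$-mers may give the same measurement.

Hulett, Chandak and Wootters~\cite{HCW} isolated these two effects in a deterministic model. A mapping $f$ assigns one of $b$ levels to each $k$-mer, and the readout lists the levels of the successive windows of the strand. The capacity $C_f$ is the exponential growth rate of the number of readouts. It is at most $\min(\log b,2)$, and for the worst balanced $f$ they placed it between $(\log b)/k$ and $1$ when $b\le2^k$. Their computations for $k=2$ suggested that a random mapping is nearer the best case than the worst. However, their guarantee for random mappings with $b=2$ gives a rate of order $1/\log k$, which tends to zero. They also hoped that the deterministic model could eventually be combined with substitution and synchronization errors.

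In this work we determine what the interference of a typical pore costs, with and without such errors. There are two thresholds, and they have a simple explanation. With $q$ bases, a strand has $q$ continuations, and each produces a prescribed level with probability $1/b$. This suggests that readouts can be prescribed when $b<q$. A pair of strands has $q^2$ continuations, and each keeps the two readouts equal with probability $1/b$. This suggests that collisions die out when $b>q^2$. The difficulty is that $f$ is drawn only once. The same finite table must then serve for all strands of all lengths, and these reuse its entries without limit.

\textbf{Contributions.} All results are for $k\to\infty$. We state them here for DNA and prove them for every fixed alphabet size $q\ge 2$. In the first three, $b\ge2$ is fixed.
\begin{enumerate}
\item In Section~\ref{sec:onto}, we show that for $b\le3$ a uniformly random mapping (balanced or not) generates \emph{every} readout with high probability, so that $C_f=\log b$. A strand with a given readout can be found in linear time, after preprocessing polynomial in the size of the table of $f$. For these pores, any code for any kind of noise on the current can be used at its full rate.

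\item In Section~\ref{sec:collide}, we treat the same random mappings for all other $b$. With high probability,
\[
\begin{array}{ll}
k^{-4}\,4^{-k}\le 2-C_f\le k^2\,4^{-k/3} & \text{if } b=4,\\[2pt]
k^{-4}\,b^{-k}\le 2-C_f\le k^3\,b^{-k} & \text{if } 5\le b\le16,\\[2pt]
C_f=2 & \text{if } b\ge17.
\end{array}
\]

\item In Section~\ref{sec:noise}, the levels of the $k$-mers are i.i.d.\ with any law $\mu$, and the readout passes through a memoryless channel $W$ that may substitute, delete, duplicate or insert symbols. We determine the limit in probability of the information capacity. If $W$ only substitutes, the limit is
\[
\max_P\ \min\{\,I(P;W),\ 2-D(P\|\mu)\,\}.
\]
In general it is the regularization of this expression, for which we give an explicit error bound. The whole effect of the pore is the term $2-D(P\|\mu)$.

\item In Section~\ref{sec:worst}, we show that the worst balanced mapping has capacity $(\log b)/k+o(1)$, uniformly over all $b$ dividing $4^k$. So the lower bound of~\cite{HCW} is tight up to an additive $o(1)$, and the ``bumpiness'' seen there for $k=2$ vanishes in the limit. For fixed $b\ge2$ the worst capacity is $\Theta((\log k)/k)$.
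\end{enumerate}

\subsection{Related Work}
Mao, Diggavi and Kannan~\cite{MDK} gave a multi-letter formula and computable bounds for a stochastic nanopore model. McBain, Viterbo and Saunderson~\cite{MVS} introduced a model with random dwell times and additive noise. McBain and Viterbo~\cite{MV} decompose its information rate and bound it for measured pores. Rameshwar and Weinberger~\cite{RW} bound its capacity, and approach the noise-free rate for long windows with erasure noise and for high sampling rates. In their erasure model an unerased sample reveals a whole $k$-mer, whereas our number of levels stays fixed. Codes against adversarial errors have been built for particular mappings; see, for example,~\cite{BYWY,XC}. We know of no work that improves the results of~\cite{HCW} on typical or worst-case mappings.

The closest mathematical work is McGoff's study of random subshifts of finite type~\cite{McG}. In our language, it shows that for $b<q$ the strands with a given \emph{constant} readout have growth rate close to $\log(q/b)$. We need all readouts at once. This resembles percolation of words~\cite{BK,NTT}, where, however, a path keeps meeting fresh randomness in an infinite graph.

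A random pore can also be viewed as a random time-invariant trellis code. The classical analysis of trellis codes draws new labels at each time~\cite{VO}. Time-invariant codes are studied in~\cite{Gray,SF}, where the designer chooses the labels. Here only the strand can be chosen, so we put a clock into the strand, adapting the old device of synchronization words. We also use diamonds and Krieger's marker lemma from symbolic dynamics~\cite{LM}, the revealing of block boundaries from the theory of synchronization errors~\cite{Dob}, and the idea of planting a solution in a random instance (see~\cite{ACO}).

\section{Random Model of Nanopore Sequencer}\label{sec:model}
Let $\Sigma$ be an alphabet of $q\ge2$ bases, two of which are called $\bA$ and $\bC$. Let $[b]=\{0,\dots,b-1\}$ with $b\ge2$. Logarithms are in base $2$. Until Section~\ref{sec:worst}, $q$ and $b$ are fixed and implied constants may depend on them. We always assume that $k$ is large, and ``with high probability'' means with probability tending to $1$ as $k\to\infty$.

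The \emph{de Bruijn graph} has the $(k-1)$-mers as its \emph{states}. Each $k$-mer is an edge from its prefix to its suffix. We identify a strand of $n+k-1$ bases with a walk of $n$ steps.

\begin{definition}[Abstract Nanopore Channel \cite{HCW}]
Let $f:\Sigma^k\to[b]$. The \emph{readout} $f^*(x)$ of a walk $x$ is the sequence of levels of its edges. If $R_n$ is the number of distinct readouts of length $n$, the \emph{capacity} is $C_f=\lim_{n}\frac1n\log R_n$.
\end{definition}

As observed in~\cite{HCW}, concatenating strands gives the first of the bounds
\begin{equation}\label{eq:block}
\frac{\log R_n}{n+k-1}\le C_f\le\min(\log b,\log q)\qquad\text{for all } n\ge1,
\end{equation}
and counting readouts and strands gives the second.

\begin{definition}
A mapping is \emph{$\mu$-random} if its values are independent with law $\mu$, and \emph{uniformly random} if moreover $\mu$ is uniform. A mapping is \emph{balanced} if each level has $q^k/b$ preimages. A \emph{random balanced} mapping is chosen uniformly among these; when we speak of one, we assume that $b$ divides $q^k$.
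\end{definition}

We calculate with independent levels and transfer the results by the following lemma.

\begin{lemma}\label{lem:compare}
The probability of an event for a random balanced mapping is at most $(q^k+1)^b$ times its probability for a uniformly random mapping. If the event depends only on $s=o(q^{k/2})$ given $k$-mers, the two probabilities agree up to a factor $1+O(s^2q^{-k})$.
\end{lemma}
\begin{proof}
There are at most $(q^k+1)^b$ histograms of levels, and the balanced one is the most likely. For the second claim, reveal the $s$ levels of a random balanced mapping in turn. Each takes any given value with conditional probability $(q^k/b-O(s))/(q^k-O(s))$.
\end{proof}

A walk normally has $q^{k-1}$ choices of initial state. The next lemma says that this factor disappears when two walks meet again.

\begin{lemma}\label{lem:count}
For $0\le s\le t$, there are at most $q^{s+t}$ pairs of different walks, of $s$ and $t$ steps, with a common first state and a common last state. In particular, there are at most $q^t$ closed walks of $t\ge1$ steps.
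\end{lemma}
\begin{proof}
Write the strands as $u\alpha$ and $u\beta$ with $|u|=k-1$. For $1\le i\le k-1$, base $s+i$ of $u\alpha$ equals base $t+i$ of $u\beta$. If $s<t$, these equations determine $u\alpha$, from right to left, given $\beta$ and the first $s$ bases of $u\alpha$. If $s=t$, the walks can differ only when $t\ge k$, and then the count is at most $q^{k-1}q^tq^{t-(k-1)}$.
\end{proof}

Our last tool prevents a $k$-mer from being used at two different times. A \emph{template} pins some positions of $\mathbb Z$ to prescribed bases. A string \emph{fits at time $t$} if it agrees with the template when its first base is placed at position $t$.

\begin{lemma}[Clock]\label{lem:clock}
Let $L=M\lfloor k/2\rfloor$, where $1\le M\le k^2$ is an integer. There is an $L$-periodic template that pins $O(\sqrt k)$ of any $k$ consecutive positions, such that a $k$-mer can fit at times $t$ and $t'$ only if $t\equiv t'\pmod L$.
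\end{lemma}
\begin{proof}
Let $g=\lceil\sqrt k\rceil$ and divide $\mathbb Z$ into frames of length $\lfloor k/2\rfloor$. Each frame begins with $\bA^g\bC$, then its index modulo $M$ written with $\lceil2\log k\rceil<g$ digits from $\{\bA,\bC\}$, then $\bC$. In the rest of the frame, pin every $g$th position and the last position to $\bC$. In a string that fits, $\bA^g$ can occur only at the start of a frame. Any $k$ consecutive positions contain a whole frame, so a fitting $k$-mer reveals the location and index of a frame.
\end{proof}

\section{Generating Every Readout}\label{sec:onto}
We first show that, with fewer levels than bases, a typical pore places no constraint on the readout. We use Janson's inequality in the following form.

\begin{lemma}[{\cite[Theorem 2.18]{JLR}}]\label{lem:janson}
Let the elements of a finite set be open independently, and call a subset open if all its elements are. Let $X$ count the open members of a given family of nonempty subsets. Let $\Delta$ be the sum, over ordered pairs of intersecting members (equal pairs included), of the probability that both are open. Then $\Pr[X=0]\le\exp(-(\E X)^2/\Delta)$.
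\end{lemma}

\begin{theorem}\label{thm:onto}
Let $b<q$, and let $f$ be a uniformly random or random balanced mapping. With probability $1-\exp(-2^{\Omega(k)})$, every word over $[b]$ is a readout, and so $C_f=\log b$. With the same probability, after preprocessing time $q^{O(k)}$, a strand with any given readout of length $n$ can be found in time $O(n+k)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:compare}, we may take $f$ uniformly random. Put $\lambda=q/b>1$ and $m=\lfloor k/5\rfloor$. Take the clock with period $L=M\lfloor k/2\rfloor$, where $M$ is a constant so large that $\ell=L-2m-(k-1)$ satisfies
\[
\ell\ge k\qquad\text{and}\qquad b^k\lambda^{-\ell}\le\lambda^{-k}.
\]
We use only walks that fit the clock. The edge at time $t$ occupies positions $t,\dots,t+k-1$ and joins the states at times $t$ and $t+1$. The edges at times $0,\dots,2m-1$ form the \emph{junction}, and those at times $2m,\dots,L-1$ form the \emph{bridge}. By Lemma~\ref{lem:clock}, each $k$-mer occurs at no more than one of these times.

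\emph{The junction.} Fix $u\in[b]^{2m}$ and a state $h$ at time $m$. Let $\In$ be the set of states at time $0$ from which a walk to $h$ reads the first half of $u$. Let $\Out$ be the set of states at time $2m$ reached from $h$ by reading the second half. States in $\In$ differ only in their first $m$ bases, and states in $\Out$ only in their last $m$ bases.

The state $h$ has $a=q^{m-o(k)}$ fitting forward extensions. Thus $|\Out|\le a$ and $\E|\Out|=ab^{-m}$, so $|\Out|$ is at least half its mean with probability at least $b^{-m}/2$. The same holds independently for $\In$. Call $h$ a \emph{hub} for $u$ if both events occur, in which case
\begin{equation}\label{eq:hub}
|\In|,\ |\Out|\ \ge\ \lambda^mq^{-o(k)}.
\end{equation}
Every junction edge covers the positions $2m-1,\dots,k-1$. States $h$ that differ in these positions therefore use disjoint sets of edges. This gives $q^{k-2m-o(k)}$ independent trials, each succeeding with probability at least $b^{-2m}/4$. Hence, except with probability $b^{2m}\exp(-q^{k/5-o(k)})$, every $u$ has a hub. Condition on the junction levels, and fix a hub $h(u)$, with sets $\In(u)$ and $\Out(u)$, for each $u$.

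\emph{The bridge.} Fix $u,u'\in[b]^{2m}$ and $v\in[b]^{L-2m}$. Call a bridge edge open if its level is the letter of $v$ belonging to its time. These events are independent and have probability $1/b$. Consider the fitting strands $\alpha z\omega$ with $\alpha\in\Out(u)$ at time $2m$, with $|z|=\ell$, and with $\omega\in\In(u')$ at time $L$. Let $X$ count those whose edges are all open. Choose two of these strands, $\alpha z\omega$ and $\alpha'z'\omega'$, independently and uniformly, and let $K$ be their number of common edges. Then
\[
\Delta/(\E X)^2=\E\bigl[b^K\mathbf 1_{K\ge1}\bigr].
\]

Let $U$ be the set of positions of $z$ covered by common edges. It is a union of $O(1)$ intervals, so it has $k^{O(1)}$ possible values. For a given set $U$, the strings $z$ and $z'$ agree on $U$ with probability at most $q^{-|U|+o(k)}$, independently of $\alpha,\alpha',\omega,\omega'$.

If $U$ contains all positions of $z$, we use $K\le\ell+k$. The contribution is at most $b^k\lambda^{-\ell}q^{o(k)}\le\lambda^{-k}q^{o(k)}$.

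Otherwise, pick a position of $z$ outside $U$. Send each common edge on its left to its last position, and each common edge on its right to its first position. This is an injection into $U$, so $K\le|U|$, and the contribution of $U$ is at most $\lambda^{-|U|}q^{o(k)}$. The case $\alpha=\alpha'$ carries a further factor $1/|\Out(u)|$, and the case $\omega=\omega'$ a further factor $1/|\In(u')|$. If $\alpha\ne\alpha'$ and $\omega\ne\omega'$, a common edge has fewer than $m$ positions outside $z$, so $K\ge1$ forces $|U|>k-m$.

With~\eqref{eq:hub}, these cases give $\Delta/(\E X)^2\le\lambda^{-m}q^{o(k)}$. By Lemma~\ref{lem:janson}, $\Pr[X=0]\le\exp(-2^{\Omega(k)})$. There are only $b^{O(k)}$ triples $(u,v,u')$. So, with the claimed probability, for every triple some walk from $h(u)$ to $h(u')$ reads the second half of $u$, then $v$, then the first half of $u'$.

\emph{Encoding.} Given a word, pad it with $m$ letters on the left and at least $m$ on the right, so that it has the form $u_1v_1u_2\cdots v_su_{s+1}$. Concatenate the walks for the triples $(u_i,v_i,u_{i+1})$ and truncate. The hubs can be found by exhaustive search, and the $b^{O(k)}$ walks can be tabulated by dynamic programming, in total time $q^{O(k)}$.
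\end{proof}

\begin{remark}
For such an $f$, every code in $[b]^n$ is the set of readouts of an equally large set of strands of length $n+k-1$. The decoder and its guarantees are unchanged, whether the noise on the current is random or adversarial.
\end{remark}

\section{Bounding the Loss from Collisions}\label{sec:collide}
For $b\ge q$ the upper bound in~\eqref{eq:block} is $\log q$, and any loss comes from different strands with equal readouts.

\begin{theorem}\label{thm:collide}
Let $f$ be a uniformly random or random balanced mapping. With high probability:
\begin{enumerate}
\item If $b=q$, then $k^{-4}q^{-k}\le\log q-C_f\le k^2q^{-k/3}$.
\item If $q<b\le q^2$, then $k^{-4}b^{-k}\le\log q-C_f\le k^3b^{-k}$.
\item If $b>q^2$, then every strand is determined by its readout and its first and last $k-1$ bases. In particular, $C_f=\log q$.
\end{enumerate}
\end{theorem}

A \emph{fork} of length $j$ is an ordered pair of $j$-step walks that leave the same state by different edges. We write its states as $x_t,x_t'$, with $x_0=x_0'$. The pair $\{e_t,e_t'\}$ of its $t$th edges is its $t$th \emph{link}. A fork is \emph{silent} if the two $k$-mers of each link have equal levels. A \emph{diamond} is a silent fork whose walks end in the same state. A diamond has length at least $k$, since the first differing base must leave the window.

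We regard links as edges of a multigraph on the $k$-mers. For a uniformly random $f$, the equalities imposed by $j$ links that form a forest hold with probability $b^{-j}$.

\subsection{Upper Bounds on the Loss}
For a fork, let $\tau$ be the first $t$ for which the states $x_0,x_1,x_1',\dots,x_t,x_t'$ are not all distinct. Fix $J\ge k$. A \emph{closed witness} is a fork with $\tau\le J$ and length $\max(\tau,k)$. An \emph{open witness} is a fork of length $J$ whose $2J+1$ states are distinct. Every diamond begins with a silent witness, and this witness is closed if the diamond has length at most $J$.

\begin{lemma}\label{lem:witness}
There are at most $q^{k-1+2J}$ open witnesses, and at most $4\tau q^{2\max(\tau,k)}$ closed witnesses with a given $\tau$. The links of a witness form a forest.
\end{lemma}
\begin{proof}
The first count is immediate. For the second, there are fewer than $4\tau$ choices of the two states that coincide at time $\tau$. If $x_\tau=x_s'$, Lemma~\ref{lem:count} gives $q^{\tau+s}$ choices for the two walks up to this state, and there are $q^{\tau-s}$ ways to continue the second walk to time $\tau$. If $x_\tau=x_s$ with $s<\tau$, there are $q^{\tau-s}$ choices for the closed walk, $q^s$ for the steps before it, and $q^\tau$ for the second walk. The remaining cases are symmetric. Each case gives at most $q^{2\tau}$, and each step after $\tau$ gives a factor $q^2$.

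The $2\tau$ edges up to step $\tau$ are distinct, so the last claim is clear when $\tau\ge k$. Otherwise the witness has length $k$. For $t\le k$, the longest common prefix of $e_t$ and $e_t'$ has length exactly $k-t$. Suppose some links form a cycle, and let $t$ be the largest index among them. Every other link in the cycle joins $k$-mers that agree in their first $k-t+1$ bases. Then so do $e_t$ and $e_t'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collide}, part 3 and the upper bounds]
We will always have $J=o(q^{k/2})$. By Lemmas~\ref{lem:compare} and~\ref{lem:witness}, a witness of length $j$ is silent with probability $(1+o(1))b^{-j}$ in both models.

Let $b>q^2$ and $J=k^2$. The expected number of silent witnesses is at most $1+o(1)$ times
\[
\sum_{\tau\ge1}4\tau(q^2/b)^{\max(\tau,k)}+q^{k-1}(q^2/b)^J=O\bigl(k^2(q^2/b)^k\bigr).
\]
So with high probability there is no diamond. Two different walks with the same end states and the same readout would contain one. Hence $R_n\ge q^{n-k+1}$, and part 3 follows.

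For the upper bounds, fix $f$. Let $X$ be a uniformly random $n$-step walk, with states $X_0,\dots,X_n$ and readout $Y$. Let $p$ be the sum of $q^{-(k-1+j)}$ over the silent witnesses, where $j$ is the length of the witness. If $n\le J$, include only the closed ones. Suppose that $X_0,\dots,X_{t-1},X_n,Y$ do not determine $X_t$. Then the part of $X$ from $X_{t-1}$ onward is the first walk of a diamond, which has probability at most $p$. By the chain rule, $H(X\mid X_0,X_n,Y)\le np\log q$, and so
\begin{equation}\label{eq:loss}
\log R_n\ge H(X\mid X_0,X_n)-H(X\mid X_0,X_n,Y)\ge(n-k+1-np)\log q.
\end{equation}

If $b>q$, take $J=k^2$ and let $n\to\infty$. Then $\log q-C_f\le p\log q$, and
\[
\E p\le(1+o(1))\Bigl(q^{-(k-1)}\sum_{\tau\ge1}4\tau(q/b)^{\max(\tau,k)}+(q/b)^J\Bigr)=O(k^2b^{-k}).
\]
If $b=q$, take $n=J=\lceil q^{k/3}\rceil$. By~\eqref{eq:block} and~\eqref{eq:loss}, $\log q-C_f\le(2k/n+p)\log q$, and $\E p=O(J^2q^{-k})=O(q^{-k/3})$. Markov's inequality finishes both cases.
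\end{proof}

\subsection{Lower Bound on the Loss}
We now show that short diamonds exist when $b\le q^2$. Put $J_0=\lfloor\log_qk\rfloor$ and $h=\lfloor\sqrt k\rfloor$. A \emph{candidate} is a pair of strands $G=(uwv,uw'v)$ such that:
\begin{itemize}
\item $|u|=|v|=k-1$ and $1\le|w|=|w'|\le J_0$;
\item the \emph{middles} $w,w'$ differ in their first base and in their last base, and $w<w'$ lexicographically;
\item no $h$-mer occurs at two different positions, whether in the same strand or in different strands.
\end{itemize}
If $|w|=j$, then $G$ is a fork of length $n=k-1+j$. Every window contains an end of the middle, so the $2n$ edges of $G$ are distinct, and its links form a matching.

\begin{lemma}\label{lem:second}
If $q\le b\le q^2$, then in both models there are $\Omega(J_0(q^2/b)^k)$ silent candidates with high probability.
\end{lemma}
\begin{proof}
Let $S$ be their number, and first take $f$ uniformly random. For fixed middles and random $u,v$, the $h$-mers at two given positions agree with probability at most $q^{-(h-2J_0)}$. So the third condition excludes an $o(1)$ fraction of the pairs, and there are $\Theta(q^{2(k-1+j)})$ candidates for each $j$. Each is silent with probability $b^{-(k-1+j)}$. Hence $\E S=\Omega(J_0(q^2/b)^k)$.

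Fix a candidate $G$. We bound the sum $\kappa$ of $\Pr[G'\text{ silent}\mid G\text{ silent}]$ over the candidates $G'$ that share a $k$-mer with $G$. The union of the two matchings consists of paths and cycles, where a common link counts as a cycle. If there are $\gamma$ cycles and $G'$ has length $n'$, the conditional probability is $b^{-(n'-\gamma)}$. Call link $t$ of $G'$ \emph{central} if $4h\le t\le k-4h$.

Suppose first that no cycle contains a central link. Then $\gamma\le8h+J_0=o(k)$. At most $q^{k+o(k)}$ candidates share a $k$-mer with $G$, since this fixes $k$ of their $2k+o(k)$ bases in one of $k^{O(1)}$ ways. These candidates contribute at most $(q/b)^kq^{o(k)}$.

Now suppose that a cycle contains a central link $t$. Its window overlaps every window of $G'$ in at least $3h$ positions, and hence in $h$ consecutive positions outside the middle. An $h$-mer has at most one position in $G$. Therefore there is a single offset $d$ such that any shared $k$-mer at step $s$ of $G'$ is at step $s+d$ of $G$. It follows that every cycle is a common link.

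The window of the common link $t$ contains the middle of $G'$, with more than $J_0$ bases on each side. Its two $k$-mers differ at both ends of that middle and nowhere outside it. The middle of $G$ contains these differing positions, so it also lies in the window. Thus the two candidates have the same middles, and $d=0$.

Let $t_1\le t\le t_2$ be the first and last common links. The windows $t_1,t,t_2$ determine $G'$ except for its first $i=t_1-1$ and last $i'=n'-t_2$ bases. Also $n'-\gamma\ge i+i'$. So these candidates contribute at most $\bigl(\sum_{0\le i<2k}(q/b)^i\bigr)^2$.

Altogether, $\kappa=O(1)$ if $b>q$, and $\kappa\le q^{o(k)}$ if $b=q$, uniformly in $G$. In both cases $\kappa=o(\E S)$; for $b=q^2$ this uses $J_0\to\infty$. Hence $\E S^2=(1+o(1))(\E S)^2$. By Lemma~\ref{lem:compare}, both moments change by a factor $1+o(1)$ in the balanced model. Chebyshev's inequality completes the proof.
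\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collide}, lower bounds]
Call a strand \emph{reducible} if it contains the second strand $uw'v$ of a silent candidate. Replacing $w'$ by $w$ preserves the whole readout and makes the strand lexicographically smaller. So every readout is generated by an irreducible strand.

Let $\Lambda=2k-2+J_0$, and let $\pi$ be the fraction of $\Lambda$-mers that are reducible. The second strand of each candidate is a prefix of some $\Lambda$-mer, and each $\Lambda$-mer arises in this way from at most $J_0q^{J_0}$ candidates. Since $q^{J_0}\le k$, Lemma~\ref{lem:second} gives $\pi=\Omega(k^{-2}b^{-k})$ with high probability. Cutting irreducible strands into $\Lambda$-mers, we obtain
\[
C_f\le\log q+\frac{\log(1-\pi)}{\Lambda}\le\log q-\Omega(k^{-3}b^{-k}).\qedhere
\]
\end{proof}

\section{Adding Substitution and Synchronization Errors}\label{sec:noise}
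When $b>q$, most sequences of levels are not readouts, so a code cannot simply be written through the pore. Nevertheless, the limiting capacity under noise can be determined.

\begin{definition}
A \emph{noise channel} $W$ replaces each level of its input, independently, by a random finite string of real numbers. The law of this string depends only on the level, and its mean length is at most some $\nu<\infty$. The output is the concatenation of the strings. The \emph{information capacity} of $f$ followed by $W$ is
\[
C_f(W)=\lim_{n\to\infty}\frac{c_n}{n},\qquad c_n=\max_XI\bigl(X;W(f^*(X))\bigr),
\]
where $X$ ranges over random $n$-step walks.
\end{definition}

This includes skipped $k$-mers, random dwell times and Gaussian measurement noise. The limit exists because $c_n$ is subadditive.

Fix a law $\mu$ on $[b]$. We may assume that it has full support. For a law $P$ on $[b]^r$, write $I_r(P)=I(Y;W(Y))$ with $Y\sim P$, and write $D_r(P)=D(P\|\mu^{\otimes r})$. Define
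\[
\Gamma_r=\frac1r\max_P\ \min\{I_r(P),\ r\log q-D_r(P)\},\qquad \delta_r=\frac{\log(e(1+\nu r))}{r}.
\]

\begin{theorem}\label{thm:noise}
Fix $q,b,\mu$ and a noise channel $W$. The limit $\Gamma=\lim_r\Gamma_r$ exists, and $\Gamma_r-\delta_r\le\Gamma\le\Gamma_r$ for all $r$. If $f$ is $\mu$-random, then $C_f(W)\to\Gamma$ in probability as $k\to\infty$. If $W$ outputs exactly one symbol per level, then $\Gamma=\Gamma_1$.
\end{theorem}

For the proof, fix $r$ and put $m=k^2$ and $n=rm$. Implied constants may now depend on $r,\mu,W$. Divide the $n$ steps into $m$ \emph{blocks} of $r$ steps. Let $Z=(Z_1,\dots,Z_m)$ list the outputs of the blocks separately, and let $\tilde c(f)=\max_XI(X;Z)$. We will show that $\tilde c(f)/n\to\Gamma_r$ in probability.

\subsection{The Converse}
A first-moment bound on all walks fails, because a walk can repeat a favorable cycle. We therefore cut walks into pieces that have no repeated edges. We use the Fine--Wilf theorem~\cite{FW}: a string of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.

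\begin{lemma}\label{lem:converse}
With high probability, $\tilde c(f)\le n\Gamma_r+o(n)$.
\end{lemma}
\begin{proof}
A \emph{path} is a walk with distinct states. A \emph{lasso} is a walk whose last state equals an earlier one and whose states are otherwise distinct. Both have distinct edges. With $\ell$ steps, there are at most $q^{\ell+k}$ paths and, by Lemma~\ref{lem:count}, at most $\ell q^\ell$ lassos.

Place such a walk on a given interval of $\ell$ steps that contains $m_0$ whole blocks. Its \emph{type} is the empirical law of its readout on those blocks. It has type $P$ with probability at most $2^{-m_0D_r(P)}$. There are $n^{O(1)}$ intervals and types. So, by Markov's inequality, with high probability every interval and type admits at most
\begin{equation}\label{eq:types}
n^{O(1)}q^\ell\,2^{-m_0D_r(P)}
\end{equation}
lassos, and at most $q^k$ times this many paths. Fix such an $f$.

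Cut any $n$-step walk greedily into consecutive lassos and a final path. Call a lasso \emph{short} if it has at most $\sqrt k$ steps. Suppose a short lasso with cycle length $p$ is followed by a lasso of at most $k/4$ steps with cycle length $p'$. Their last states have periods $p$ and $p'$ and overlap in at least $3k/4-1\ge p+p'$ bases. By the Fine--Wilf theorem, the overlap, and hence the whole second lasso, has period $\gcd(p,p')$. So the second lasso is exactly one more lap of the same cycle.

Consequently there are $O(n/k)$ maximal runs of short lassos. Each run is determined by its first lasso and its length, so $O(\sqrt k)$ bits describe it. There are $O(n/\sqrt k)$ other pieces, which we call \emph{long}. Let $T$ record the runs completely, together with the interval and type of each long piece. For any random walk $X$ we have $H(T)=o(n)$, so $I(X;Z)\le I(X;Z\mid T)+o(n)$.

Fix a value $t$ of $T$. Let $m'$ be the number of whole blocks inside long pieces, and let $\bar P$ be their combined empirical law. The long pieces have total length $rm'+o(n)$. Multiplying the bounds~\eqref{eq:types} and using convexity of $D_r$, we get
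\[
I(X;Z\mid T=t)\le H(X\mid T=t)\le m'\bigl(r\log q-D_r(\bar P)\bigr)+o(n).
\]
On the other hand, the channel acts independently on the blocks. Blocks inside runs are known from $t$, and only $o(n)$ blocks straddle an end of a run or of a long piece. The laws of the remaining $m'$ blocks average to $\bar P$. By concavity of $I_r$,
\[
I(X;Z\mid T=t)\le m'I_r(\bar P)+o(n).
\]
The smaller bound is at most $m'r\Gamma_r+o(n)$. This suffices, since $m'r\le n$ and $\Gamma_r\ge0$.
\end{proof}

\subsection{Achievability}
We will alter $f$ along one strand so that this strand has a readout of our choosing. The next lemma shows that such a change is harmless.

\begin{lemma}\label{lem:stable}
If $f$ and $f'$ differ on at most $n$ of the $k$-mers, then $|\tilde c(f)-\tilde c(f')|=o(n)$, uniformly in $f,f'$.
\end{lemma}
\begin{proof}
Given a strand, let $U$ be the union of the windows holding $k$-mers on which $f$ and $f'$ differ. A minimal subfamily covering $U$ covers each position at most twice, so it has $O(n/k)$ windows. Choose one by a fixed rule, and let $T$ list its positions and contents. For any random walk $X$, we have $H(T)=O((n/k)\log n)=o(n)$.

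The steps whose windows lie inside $U$ form $O(n/k)$ intervals. Given $T$, a block made up of such steps has a known readout under either mapping, and carries no information. A block with no such step has the same readout under both mappings. The other $O(n/k)$ blocks carry at most $r\log b$ bits each. Hence $I(X;Z\mid T)$, and so $I(X;Z)$, changes by $o(n)$ when $f$ is replaced by $f'$.
\end{proof}

\begin{lemma}\label{lem:achieve}
$\E\,\tilde c(f)\ge n\Gamma_r-o(n)$.
\end{lemma}
\begin{proof}
Let $P$ attain $\Gamma_r$, and write $I=I_r(P)$ and $D=D_r(P)$. Take a clock of period at least $n$, and let $X$ be uniform among the $n$-step walks that fit at time $0$. Draw blocks $Y_1,\dots,Y_m$ independently from $P$. Obtain $f'$ from $f$ by overwriting the levels of the $n$ distinct edges of $X$ with $Y=Y_1\cdots Y_m$. Let $Z_i=W(Y_i)$. By Lemma~\ref{lem:stable},
\begin{equation}\label{eq:plant}
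\E\,\tilde c(f)+o(n)\ge\E\,\tilde c(f')\ge I(X;Z\mid f')=I(X;f',Z)-I(X;f').
\end{equation}
Given $X$, the law of $f'$ has divergence $mD$ from the law of $f$. So $I(X;f')\le mD$.

Let $Q$ be the law of $Z_1$, let $P(y\mid z)$ be the law of $Y_1$ given $Z_1=z$, and put $\rho(y,z)=P(y\mid z)/\mu^{\otimes r}(y)$. Then $\rho$ is bounded, $\sum_y\mu^{\otimes r}(y)\rho(y,z)=1$, and $\E\log\rho(Y_1,Z_1)=I+D$. Given $X=x$, the density of $(f',Z)$ with respect to the product of the law of $f$ and $Q^{\otimes m}$ is
\[
\Phi(x)=\prod_{i=1}^m\rho(y_i(x),Z_i),
\]
where $y_i(x)$ is the $i$th block of the readout of $x$ under $f'$. With $X'$ an independent copy of $X$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
I(X;f',Z)=\E\log\frac{\Phi(X)}{\E_{X'}\Phi(X')}\ge m(I+D)-\E\log\E[\Phi(X')\mid X,Y,Z].
\end{equation}

Let $V$ be the set of steps at which $X$ and $X'$ have the same edge. A differing base affects $k$ consecutive windows, except at the ends. So $V$ is a union of $O(n/k)$ intervals and has $2^{o(n)}$ possible values. Only $o(n)$ positions are pinned, so each value has probability at most $q^{-|V|+o(n)}$ given $X$.

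By the clock, the edges of $X'$ at steps outside $V$ are distinct and do not lie on $X$. Given $X,X',Y,Z$, their levels are therefore independent with law $\mu$. In the conditional mean of $\Phi(X')$, a block disjoint from $V$ contributes a factor $1$, and a block inside $V$ contributes $\rho(Y_i,Z_i)$. Each of the $O(n/k)$ other blocks contributes a bounded factor. Hence
\[
\log\E[\Phi(X')\mid X,Y,Z]\le\max_{B\in\mathcal F}\ \sum_{i\in B}\bigl(\log\rho(Y_i,Z_i)-r\log q\bigr)+o(n),
\]
where $\mathcal F$ is a fixed family of $2^{o(n)}$ sets of blocks.

The variables $\xi_i=\log\rho(Y_i,Z_i)-(I+D)$ are i.i.d., centered and bounded above. So $\psi(\theta)=\ln\E e^{\theta\xi_1}$ is nonnegative and is $o(\theta)$ as $\theta\downarrow0$. For every $\theta>0$,
\[
\E\max_{B\in\mathcal F}\sum_{i\in B}\xi_i\le\frac{\ln|\mathcal F|+m\psi(\theta)}{\theta}.
\]
Letting $\theta\to0$ slowly makes this $o(n)$. Thus the subtracted term in~\eqref{eq:jensen} is at most $m\max(0,I+D-r\log q)+o(n)$. Substituting into~\eqref{eq:plant} gives $\E\,\tilde c(f)\ge m\min(I,\,r\log q-D)-o(n)$.
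\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Since $\tilde c(f)/n$ is bounded, Lemmas~\ref{lem:converse} and~\ref{lem:achieve} show that it tends to $\Gamma_r$ in probability.

A nonnegative integer random variable of mean $a$ has entropy at most $\log(e(1+a))$. Applying this to the output length of each block gives $c_n\le\tilde c(f)\le c_n+n\delta_r$. Next,
\[
\frac{c_n-O(\log n)}{n+k-1}\le C_f(W)\le\frac{c_n}{n}.
\]
The upper bound is subadditivity. For the lower bound, concatenate independent strands that attain $c_n$, and reveal where the output of each begins and ends, at a cost of $O(\log n)$ bits per strand. Since $n=rk^2$, we have $C_f(W)=c_n/n+o(1)$. So, for each fixed $r$, with high probability
\[
\Gamma_r-\delta_r-o(1)\le C_f(W)\le\Gamma_r+o(1).
\]
In particular, $\Gamma_r-\delta_r\le\Gamma_{r'}$ for all $r,r'$. As $\delta_r\to0$, the first two claims follow with $\Gamma=\inf_r\Gamma_r$. If $W$ outputs one symbol per level, then $\tilde c(f)=c_n$, and taking $r=1$ gives $\Gamma=\Gamma_1$.
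\end{proof}

\begin{remark}
Taking $P=\mu^{\otimes r}$ shows that $\Gamma=\log q$ whenever i.i.d.\ inputs of law $\mu$ have information rate at least $\log q$ over $W$. If $W$ only substitutes and $\mu$ attains its capacity $C(W)$, then $\Gamma=\min(C(W),\log q)$. In both cases a random pore is asymptotically as good as any designed pore.
\end{remark}

\section{Bounding the Worst-Case Capacity}\label{sec:worst}
We return to the noiseless channel. For $b\ge2$ dividing $q^k$, let $C_{\min}(k,b)$ be the least capacity of a balanced mapping. Unless stated otherwise, implied constants in this section depend only on $q$.

The main obstacle to a construction is exact balance, so we deal with it first. We write $C_\phi$ for the capacity of a mapping $\phi$ from $k$-mers to any finite set. The \emph{density} of a set of $k$-mers is its size divided by $q^k$. The set is \emph{$N$-separated} if, in every strand, the occurrences of its members start at least $N$ positions apart. For $N\ge 2$, the number of subsets of an interval of length $n$ with gaps at least $N$ is $2^{O((n/N+1)\log N)}$.

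\begin{lemma}\label{lem:balance}
Let $b$ divide $q^k$, and let $S$ be an $N$-separated set of density $\sigma$, where $N\ge2$. If every fiber of $\phi$ has density at most $\sigma/(2b)$, then some balanced $f$ has $C_f\le C_\phi+O((\log N)/N)$. If one fiber is instead allowed density up to $1/b$, the same holds with error $O(\log(bN)/N)$.
\end{lemma}
\begin{proof}
Remove $S$ from the fibers. Assign the remaining sets one at a time to the currently least used level, starting with the exceptional one if there is one. Before each assignment, that level has density at most $(1-\sigma)/b$, so no level exceeds $1/b$. Now list $S$ fiber by fiber, and use it to fill the levels in turn to density exactly $1/b$.

A readout of $f$ is determined by the readout of $\phi$, the times at which $S$ occurs, and the levels at those times. This proves the second claim. If no fiber is exceptional, every level has room at least $\sigma/(2b)$ before the filling. Then the part of each fiber inside $S$ receives at most two levels, so one bit per occurrence suffices.
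\end{proof}

We also need Krieger's marker lemma.

\begin{lemma}[{\cite[Lemma 10.1.8]{LM}}]\label{lem:marker}
For each $N$ there is a shift-invariant rule that marks positions of a bi-infinite strand $x$, looking only at the bases within some finite distance $r_N$, with the following properties. Marks are at least $N$ apart. If no mark is at distance less than $N$ from $i$, then $x_{i-N}\cdots x_{i+N}$ has a period less than $N$.
\end{lemma}

\begin{theorem}\label{thm:worst}
Fix $q$, and let $k\to\infty$.
\begin{enumerate}
\item $C_{\min}(k,b)=(\log b)/k+o(1)$, uniformly over $b\ge2$ dividing $q^k$.
\item For fixed $b\ge2$ dividing a power of $q$, $C_{\min}(k,b)=\Theta((\log k)/k)$, with constants depending on $q$ and $b$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} The lower bound is~\eqref{eq:block} with $n=1$. For the upper bound, fix $N\ge2$, let $0\le\alpha\le1$, and mark positions by Lemma~\ref{lem:marker}. Call a position \emph{near} if it is at distance less than $N$ from a mark, and \emph{far} otherwise. For a near position, let $d$ be its signed distance from the nearest mark, with ties broken to the left. \emph{Select} the position if $\lfloor\alpha(d+1)\rfloor>\lfloor\alpha d\rfloor$. Among $a$ consecutive near positions with the same nearest mark, the number selected is within $1$ of $\alpha a$.

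Let $\phi$ report the marks and the selected bases of a $k$-mer, ignoring $r_N+N$ positions at each end. A readout of $\phi$ is determined by the marks and the selected bases of the strand, so
\[
C_\phi\le\alpha\log q+O((\log N)/N).
\]

Next we bound the fibers. By the Fine--Wilf theorem, the strings $x_{i-N}\cdots x_{i+N}$ at consecutive far positions have the same least period. So on each interval of far positions, $x_i=x_{i-p}$ for a single $p<N$. Given its value under $\phi$, a $k$-mer can therefore be rebuilt from left to right using:
\begin{itemize}
\item $O(r_N+N)$ bases at its ends;
\item at most $(1-\alpha)k+O(k/N)$ unselected near bases;
\item one period for each of the $O(k/N)$ far intervals.
\end{itemize}
For $k$ large in terms of $N$, every fiber thus has density at most $q^{-\alpha k}2^{ck(\log N)/N}$, where $c>0$ depends only on $q$.

Define $\alpha$ by $\alpha\log q=(\log b)/k+2c(\log N)/N$. If $\alpha>1$, every balanced mapping has capacity less than $\alpha\log q$. Otherwise, let $S$ be the set of $k$-mers that begin with $\bA^{N-1}\bC$. It is $N$-separated and has density $q^{-N}$. For $k$ large in terms of $N$, the fibers have density at most $q^{-N}/(2b)$, so Lemma~\ref{lem:balance} applies. In both cases $C_{\min}(k,b)\le(\log b)/k+O((\log N)/N)$. As $N$ is arbitrary, part 1 follows.

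\emph{Part 2.} For the lower bound we use the argument of Morse and Hedlund~\cite{MH}. Every readout can be extended. If $R_{n+1}=R_n$, then each readout of length $n$ has a unique continuation, so $C_f=0$, contrary to~\eqref{eq:block}. Thus $R_n$ is strictly increasing and $R_k\ge k+1$. By~\eqref{eq:block}, $C_f\ge\log(k+1)/(2k-1)$.

For the upper bound we use different marks. Given a large $N$, put $d=\lceil\log_q(2N)\rceil$. Call a position \emph{$N$-marked} if $\bA^{d-1}\bC$ begins there and at none of the next $N-1$ positions. These marks are at least $N$ apart, and each depends on at most $2N$ bases. Copies of $\bA^{d-1}\bC$ cannot overlap. So, in a uniformly random strand, a position is $N$-marked with probability between $q^{-d}/2\ge1/(4qN)$ and $q^{-d}\le1/(2N)$.

Choose a constant $s$ with $(1-1/(4q))^s\le1/b$, and put $N=\lfloor k/(3s)\rfloor$. Let $\phi$ report the first $N$-marked position among the first $k-2N$ positions, or that there is none. Its readout is determined by the marks, so $C_\phi=O((\log N)/N)$. Each of $s$ disjoint stretches of $3N$ bases has, independently, a mark in its first $N$ positions with probability at least $1/(4q)$. So the fiber with no mark has density at most $1/b$. Every other fiber has density at most $1/(2N)$.

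Finally, put $N'=\lfloor N/(4qb)\rfloor$, and let $S$ be the set of $k$-mers whose first position is $N'$-marked. It is $N'$-separated and has density at least $b/N$. Since $N$ and $N'$ are both of order $k$, Lemma~\ref{lem:balance} gives a balanced mapping of capacity $O((\log k)/k)$.
\end{proof}

\section{Conclusion}
For long windows and a fixed number of levels, the worst balanced pore has vanishing capacity, while a typical pore is optimal or exponentially close to optimal. Exact optimality holds with high probability precisely when $b<q$ or $b>q^2$. Under memoryless noise, the interference of a random pore reduces to one divergence term.

Several questions remain. At $b=q$ our two bounds on the loss have different exponents, and we have not determined the true one. For synchronization errors our formula is multi-letter; it contains the capacity of the binary deletion channel as a special case. Finally, our estimates are asymptotic and give no guarantee at $k=6$, and the levels of a physical pore are correlated. It would be useful to find a checkable property of a given mapping that implies the conclusions proved here for random ones.

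\end{document}
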